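\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\def\rea{\mathbb{R}}
\def\eps{\varepsilon}
\def\up{u_{\tt P}}
\def\cali{\mathcal{I}}
\def\cale{\mathcal{E}}
\def\calc{\mathcal{C}}
\def\calz{\mathcal{Z}}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{Creep and Pumping of Locked Shapes under Time-Varying Vacuum in the LuGre Model of Layer Jamming-based Continuum Robots}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A layer jamming-based continuum robot holds a bent shape by vacuum alone. Fan, Yi and Liu explained this with a LuGre friction model at constant pressure. However, pumps produce ripple, and the pressure is also varied on purpose to set the stiffness. This paper studies what such variations do to a locked shape in that model, with the tendons released, positive viscous friction, and a normal force bounded away from zero. For a strongly convex, pressure-independent potential and any sufficiently small measurable ripple, we prove that the deflection is comparable to $|q_0|/(1+|q_0|S(t))$ at all times, where $q_0$ is the locked shape and $S$ is the total variation of the low-pass filtered normal force. Hence the shape is erased if and only if $S$ is unbounded. We then treat sufficiently slow periodic cycles of any amplitude. For the uniform robot, bent by less than a right angle in a specified norm, they erase the shape at the inverse of the number of cycles, under a condition on the elastic coefficient that the published fit satisfies. In contrast, we construct a three-joint system with a positive definite quadratic potential in which one cycle, repeated arbitrarily slowly, pumps arbitrarily small locked shapes up to a fixed size. With such a potential and at most two joints this cannot happen.
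\end{abstract}

\section{Introduction}\label{sec:1}
\subsection{Background and Related Work}
In layer jamming (LJ), a vacuum presses thin sheets together, and the friction between them stiffens a continuum robot \cite{KIM,NAR}. The same friction keeps the robot bent after its tendons are released. Fan, Yi and Liu \cite{FYL} gave a dynamical model of both effects. It couples a rigid-link approximation of the robot to LuGre friction \cite{DEW}, with a normal force $\phi(\up)$ set by the vacuum pressure $\up$. Locked shapes appear as a manifold of equilibria, which is analyzed in \cite[Proposition 1]{FYL} by an energy argument for \emph{constant} $\up$.

In this model one input both holds the shape and tunes the stiffness. It is therefore natural to ask whether the shape survives when that input moves. The energy argument does not decide the matter. A varying normal force exchanges power $\frac12\dot\phi|z|^2$ with the bristle deflection $z$. This term has no sign, and for small shapes it dominates the loss through slip, which is cubic.

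The closest earlier result is the drift of single-state friction models found by Dupont \emph{et al.} \cite{DUP}: a mass slides without bound under a small oscillating tangential force; see also \cite{AST}. The slip term responsible for that drift also drives everything below. For a single contact, minor loops under a prescribed displacement are computed in \cite{IKH}, and unforced presliding transients are studied in \cite{RUD}. Modulation of the normal load has been analyzed for steady sliding with rate-and-state friction \cite{COC}. For coupled systems with Coulomb-type friction, there are shakedown theorems and counterexamples under cyclic loads \cite{KLA,AHN}, and a quasistatic limit on finite horizons with time-dependent friction \cite{GID}. To the best of our knowledge, no earlier work characterizes the normal-load signals that erase a frictional lock of LuGre type, or gives the rate of erasure for a coupled system with inertia.

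We consider two problems.
\begin{itemize}
\item[P1] \emph{Ripple:} Which small fluctuations of the vacuum erase a locked shape, and how fast?
\item[P2] \emph{Stiffness cycling:} If the vacuum is cycled slowly over a wide range, must a locked robot straighten, or can it bend further?
\end{itemize}

\subsection{Contributions}
All results concern released tendons, positive viscous friction, and a normal force in a compact subinterval of $(0,\infty)$. They hold for the full dynamics, with configuration-dependent inertia and the Stribeck effect.
\begin{itemize}
\item[1.] We solve P1 for strongly convex, pressure-independent potentials and any number of joints (Proposition~\ref{prop:ripple}). One scalar functional of the pressure, which does not involve the inertia or the potential, determines the creep up to constant factors. The ripple need not be periodic, slow or continuous.
\item[2.] We answer P2 for the uniform potential of \cite{FYL}, allowing a pressure-dependent elastic coefficient that satisfies \eqref{eq:cond}. Sufficiently slow periodic cycles erase locked shapes below a right angle, in the sense of Proposition~\ref{prop:uniform}, at the inverse of the number of cycles.
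\item[3.] We show that convexity alone does not imply this. Among positive definite quadratic potentials, arbitrarily slow cycling can destabilize the straight configuration with three joints, whereas small locked shapes decay with one or two (Proposition~\ref{prop:pump}).
\end{itemize}

Several tools are classical: frozen-time analysis \cite{DES}, an energy written in the rates as in Hill's theory of elastoplastic stability \cite{HIL}, the minimum-phase property of collocated structures \cite{PRE}, and Chetaev's cone argument \cite{KHA}. The main step is to combine the first three into integral bounds on the joint velocities, from above and below, that are uniform in time and in the size of the shape.

\subsection{Paper Organization and Notation}
\textit{Organization.} Section~\ref{sec:2} states the model and the basic estimates. Sections~\ref{sec:3} and~\ref{sec:4} treat P1 and P2, and Section~\ref{sec:5} concludes.

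\textit{Notation.} For $x\in\rea^n$, $|x|$ is the Euclidean norm, $x_\Sigma:=\sum_ix_i$, and $x_i^\pm:=\max\{\pm x_i,0\}$. Gradients of $U$ are taken in $q$. Positive constants $c,C$ may change from line to line. They, and the constants in $O(\cdot)$, depend only on the robot, the interval $\cali$ below and, in Section~\ref{sec:4}, the cycle $\psi$. We write $a\asymp b$ for $cb\le a\le Cb$. Differential relations hold almost everywhere.

\section{Dynamic Model and Preliminaries}\label{sec:2}
\subsection{Model and Assumptions}
We use the Euler--Lagrange form of the model, given in the proof of \cite[Proposition 2]{FYL}, without tendon or external forces. Absorbing the bristle stiffness $\sigma_0$ into the other coefficients, it reads
\begin{equation}\label{eq:model}
\begin{aligned}
\dot q&=v,\qquad p=M(q)v,\\
\dot p&=\Gamma(q,v)-\nabla U(q,\phi)-\phi\,(z+\sigma_1\dot z+\sigma_2v),\\
\dot z_i&=v_i-\frac{|v_i|}{\rho_i(v_i)}z_i,\qquad i=1,\dots,n.
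\end{aligned}
\end{equation}
Here $q\in\rea^n$ collects the joint angles, $\Gamma:=\nabla_q(\frac12v^\top M(q)v)$, and $\phi(t)$ stands for $\sigma_0\phi(\up(t))$ in the notation of \cite{FYL}. We call $\phi$ the pressure \emph{level}.

\begin{assumption}\label{as:1}
The inertia $M(q)\succ0$ is $C^2$, $\sigma_1\ge0$ and $\sigma_2>0$. Each $\rho_i$ is continuous, $0<\rho_i\le\rho_i(0)=:\mu_i$, and $x\mapsto|x|/\rho_i(x)$ is locally Lipschitz. The level $\phi(\cdot)$ is measurable, with values in a compact interval $\cali\subset(0,\infty)$.
\end{assumption}

\begin{assumption}\label{as:2}
$U(q,k)=U_0(q)+\frac12\alpha_2(k)|q|^2$, where $\alpha_2\in C^1(\cali)$ is positive, and $U_0$ is convex and $C^2$ with locally Lipschitz Hessian, $U_0(0)=0$ and $\nabla U_0(0)=0$.
\end{assumption}

The Stribeck curve of \cite{FYL} satisfies Assumption~\ref{as:1}. The box $\calz:=\{z:|z_i|\le\mu_i\ \forall i\}$ is forward invariant, since $z_i\dot z_i\le0$ whenever $|z_i|\ge\mu_i$. The \emph{uniform robot} of \cite{FYL} has
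\begin{equation}\label{eq:unif}
U_0(q)=\alpha_1(1-\cos q_\Sigma),\qquad\alpha_1\ge0,
\end{equation}
which is convex for $|q_\Sigma|\le\pi/2$. To treat it, we use the \emph{convex extension} $\alpha_1\Phi(q_\Sigma)$, where $\Phi=1-\cos$ on $[-\pi/2,\pi/2]$ and $\Phi$ is continued by its tangent lines. This satisfies Assumption~\ref{as:2}. We then verify that the solution never leaves $|q_\Sigma|\le\pi/2$.

\begin{definition}
A \emph{locked state} at level $\phi_0\in\cali$ is a state $(q,p,z)=(q_0,0,z_0)$ with
\[
q_0\ne0,\qquad z_0\in\calz,\qquad\nabla U(q_0,\phi_0)+\phi_0z_0=0.
\]
A signal $\phi(\cdot)$ \emph{erases} it if the solution of \eqref{eq:model} from this state satisfies $q(t)\to0$.
\end{definition}

A locked state is an equilibrium when $\phi\equiv\phi_0$. The shape is stored in the \emph{slip}
\begin{equation}\label{eq:w}
w:=q-z,\qquad\dot w_i=\frac{|v_i|z_i}{\rho_i(v_i)}.
\end{equation}
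We measure the activity of the pressure by
\begin{equation}\label{eq:S}
S(t):=\int_0^t|\dot y|,\qquad\ddot y+2\dot y+y=\phi,\quad y(0)=\phi_0,\quad\dot y(0)=0.
\end{equation}
Setting $\phi=\phi_0$ at negative times, we have
\begin{equation}\label{eq:conv}
y(t)=\int_0^\infty re^{-r}\phi(t-r)\,dr\in\cali.
\end{equation}
It follows that
\begin{equation}\label{eq:gentle}
|\dot y|\le\eps,\qquad|\phi-y|\le2\eps
\end{equation}
in two cases: if $|\phi-\phi_0|\le\eps$, and if $\phi$ is $\eps$-Lipschitz with $\phi(0)=\phi_0$.

\subsection{Normalized Dynamics}
Let Assumptions~\ref{as:1}--\ref{as:2} and \eqref{eq:gentle} hold, with $\eps\le1$. Along a solution from a locked state, and while $z\neq0$, define
\begin{equation}\label{eq:X}
h:=|z|,\quad e:=\frac zh,\quad\nu:=\frac vh,\quad
X_1:=\frac{p+\dot yz}{h},\quad X_2:=\frac{\nabla U(q,y)+yz}{h}.
\end{equation}
Then $h(0)>0$, and $X:=\col(X_1,X_2)$ satisfies $X(0)=0$.

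Suppose that $|X|\le\delta$, with $\delta$ small. Then $|\nabla U(q,y)|=|hX_2-yz|\asymp h$. By strong convexity, $q$ lies in a fixed closed ball $\mathcal B$ and $|q|\asymp h$. Moreover $-z^\top w=h^2+q^\top(\nabla U-hX_2)/y\ge(1-C\delta)h^2$. Thus
\begin{equation}\label{eq:size}
|q|\asymp|w|\asymp h.
\end{equation}
For $\theta:=(q,z,y)$ in the compact set $\Theta:=\mathcal B\times\calz\times\cali$ and $\xi\in\rea^n$, put
\[
L_z(\xi)_i:=\xi_i-\frac{z_i}{\mu_i}|\xi_i|,\qquad
a_\theta(\xi):=\nabla^2U(q,y)\xi+yL_z(\xi),\qquad
d_\theta(\xi):=y\,[\sigma_1L_z(\xi)+\sigma_2\xi].
\]
Each component of $L_z$ has slopes in $[0,2]$. From \eqref{eq:model} and \eqref{eq:S},
\begin{align*}
\tfrac d{dt}(hX_1)&=\Gamma-\nabla U(q,\phi)-yz-2\dot yz-\phi(\sigma_1\dot z+\sigma_2v)+\dot y\dot z,\\
\tfrac d{dt}(hX_2)&=\nabla^2U(q,y)v+y\dot z+\dot y\,[z+\alpha_2'(y)q].
\end{align*}
No derivative of $\phi$ appears. Dividing by $h$ gives
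\begin{equation}\label{eq:norm}
\begin{aligned}
\nu&=M^{-1}(X_1-\dot ye),\\
\dot X_1&=-X_2-d_\theta(\nu)-2\dot ye+r_0+r_1,\\
\dot X_2&=a_\theta(\nu)+\dot yg+r_2,
\end{aligned}
\end{equation}
where
\begin{equation}\label{eq:rem}
g:=e+\alpha_2'(y)\frac qh,\qquad r_0:=[\alpha_2(y)-\alpha_2(\phi)]\frac qh,\qquad|r_1|+|r_2|\le\varpi(\delta+\eps)\,|\nu|,
\end{equation}
and $\varpi$ is a fixed function with $\varpi(x)\to0$ as $x\to0$. To check the last bound, note that $|v|\le C(\delta+\eps)$, $|\Gamma|\le C|v|^2$, $|\dot h|\le|\dot z|\le Ch|\nu|$, and $|\dot z/h-L_z(\nu)|\le C|\nu|\max_i|\rho_i(v_i)-\mu_i|$.

\subsection{Basic Estimates}
The first lemma is a version of the frozen-time principle \cite{DES}.

\begin{lemma}\label{lem:freeze}
Let $f(\vartheta,X)$ be uniformly Lipschitz in $X$, with $f(\vartheta,0)=0$ and $|f(\vartheta,X)-f(\vartheta',X)|\le C|\vartheta-\vartheta'||X|$. Suppose that the systems $\dot X=f(\vartheta,X)$ with constant $\vartheta$ are globally exponentially stable, uniformly in $\vartheta$. Then there are $\eta,\lambda,C>0$ with the following property. If $\vartheta(\cdot)$ is $\eta$-Lipschitz, $X$ is absolutely continuous, $X(0)=0$, and $|\dot X-f(\vartheta,X)|\le\eta|X|+b$ on $[0,t]$ with $b\ge0$, then
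\[
|X(t)|\le C\int_0^te^{-\lambda(t-r)}b(r)\,dr.
\]
\end{lemma}
\begin{proof}
Take $\eta\le1$, and choose $T$ such that all frozen solutions shrink by the factor $1/4$ in time $T$. For $t\in[t_0,t_0+T]$, Gronwall's inequality gives $|X(t)|\le C(|X(t_0)|+\int_{t_0}^tb)$. Apply it again to the difference between $X$ and the solution frozen at $\vartheta(t_0)$ that starts from $X(t_0)$. This yields
\[
|X(t_0+T)|\le(\tfrac14+C\eta)|X(t_0)|+C\int_{t_0}^{t_0+T}b.
\]
Choose $\eta$ with $C\eta\le1/4$ and iterate.
\end{proof}

The frozen version of \eqref{eq:norm} is piecewise linear, and it is far from linear when the bristles are heavily loaded. It is nevertheless stable.

\begin{lemma}\label{lem:frozen}
For fixed $\theta\in\Theta$ and $\beta_0,\beta_1,\beta_2\in\rea^n$, the system
\begin{equation}\label{eq:frozen}
\xi=M^{-1}(Y_1+\beta_0),\qquad\dot Y_1=-Y_2-d_\theta(\xi)+\beta_1,\qquad\dot Y_2=a_\theta(\xi)+\beta_2
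\end{equation}
has a unique equilibrium $Y^\star$. It is globally exponentially stable, uniformly in all the parameters.
\end{lemma}
\begin{proof}
The map $a_\theta$ is Lipschitz, and is the gradient of the uniformly strongly convex function
\[
W(\xi):=\tfrac12\xi^\top(\nabla^2U+yI_n)\xi-\tfrac y2\sum_i\frac{z_i}{\mu_i}\xi_i|\xi_i|.
\]
Hence $a_\theta(\xi^\star)=-\beta_2$ has a unique solution, which determines $Y^\star$. Let $x:=\xi-\xi^\star$. Then $Mx=Y_1-Y_1^\star$ and
\[
M\dot x=-(Y_2-Y_2^\star)-[d_\theta(\xi)-d_\theta(\xi^\star)],
\]
so $|x|+|\dot x|\asymp|Y-Y^\star|$. The right-hand side is locally Lipschitz in time. Differentiating it,
\[
M\ddot x+D(t)\dot x+a_\theta(\xi)-a_\theta(\xi^\star)=0,
\]
where $D(t)$ is diagonal with entries in $[y\sigma_2,\,y(2\sigma_1+\sigma_2)]$. Consider
\[
V:=\tfrac12\dot x^\top M\dot x+W(\xi)-W(\xi^\star)-a_\theta(\xi^\star)^\top x+\kappa x^\top M\dot x.
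\]
For small $\kappa>0$ we have $V\asymp|x|^2+|\dot x|^2$ and
\[
\dot V=-\dot x^\top D\dot x+\kappa\big(\dot x^\top M\dot x-x^\top D\dot x-x^\top[a_\theta(\xi)-a_\theta(\xi^\star)]\big)\le-cV.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:track}
Let Assumptions~\ref{as:1}--\ref{as:2} and \eqref{eq:gentle} hold, with $\eps$ sufficiently small. Every solution from a locked state at level $\phi_0$ exists for all $t\ge0$ and satisfies $h>0$, \eqref{eq:size} and
\begin{equation}\label{eq:track}
|X|+|\nu|\le C\eps.
\end{equation}
If $\alpha_2$ is constant, then also
\begin{equation}\label{eq:upper}
\int_0^t|\nu|\le CS(t).
\end{equation}
\end{lemma}
\begin{proof}
Consider the maximal interval on which $h>0$ and $|X|<\delta$. Let $f(\theta,\cdot)$ be the vector field \eqref{eq:frozen} with all $\beta_i=0$. By \eqref{eq:norm}--\eqref{eq:rem},
\[
|\dot\theta|\le C(\delta+\eps),\qquad|\dot X-f(\theta,X)|\le C\varpi(\delta+\eps)|X|+C|\dot y|+|r_0|.
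\]
Fix $\delta$ so small that, by Lemma~\ref{lem:frozen}, Lemma~\ref{lem:freeze} applies for all $\eps\le\delta$. Then
\begin{equation}\label{eq:duh}
|X(t)|\le C\int_0^te^{-\lambda(t-r)}\big(|\dot y|+|r_0|\big)\,dr\le C\eps.
\end{equation}
For small $\eps$ this is below $\delta/2$. The state is bounded and $|\dot h|\le C\eps h$, so the interval is $[0,\infty)$. If $\alpha_2$ is constant, then $r_0=0$. Integrating \eqref{eq:duh} and using $|\nu|\le C(|X|+|\dot y|)$ gives \eqref{eq:upper}.
\end{proof}

From now on, \eqref{eq:rem} can be used with $\delta=C\eps$.

\section{Creep under Pressure Ripple}\label{sec:3}
In this section $\alpha_2$ is constant, and we write $U(q)$. The energy that a slip $w$ stores at the nominal level is
\[
\cale(w):=\min_{x\in\rea^n}\big\{U(x)+\tfrac12\phi_0|x-w|^2\big\}.
\]
At a locked state it equals $U(q_0)+\frac12\phi_0|z_0|^2$, the total Hamiltonian of \cite{FYL}. Put $E(t):=\cale(w(t))$.

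\begin{proposition}\label{prop:ripple}
Let Assumptions~\ref{as:1}--\ref{as:2} hold with constant $\alpha_2$. There are $\eps_0,c,C>0$ such that, for every locked state at a level $\phi_0\in\cali$, every measurable $\phi:[0,\infty)\to\cali$ with $|\phi-\phi_0|\le\eps_0$, and all $t\ge0$,
\begin{equation}\label{eq:law}
cS(t)\le\frac1{\sqrt{E(t)}}-\frac1{\sqrt{E(0)}}\le CS(t),\qquad\qquad|q(t)|\asymp\frac{|q_0|}{1+|q_0|S(t)}.
\end{equation}
In particular, $\phi$ erases the locked state if and only if $S(\infty)=\infty$. Otherwise $q(t)$ converges to a nonzero limit.
\end{proposition}

\begin{proof}
Let $|\phi-\phi_0|\le\eps$ with $\eps$ small, so that Lemma~\ref{lem:track} applies. In \eqref{eq:norm} we now have $g=e$ and $r_0=0$.

\emph{Step 1: The ripple must move the loaded joints.} Put $m:=\sum_i|e_i||\nu_i|$. We claim that
\begin{equation}\label{eq:lower}
S(t)\le C\int_0^tm.
\end{equation}
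We prove this by recovering $\dot y$ from $e^\top\nu$ through a stable system. Define the following linear functions of $X$:
\[
\zeta:=\frac{e^\top M^{-1}X_1}{e^\top M^{-1}e},\qquad\hat\nu:=M^{-1}(X_1-\zeta e).
\]
Then $e^\top\hat\nu=0$ and $e^\top\nu=(\zeta-\dot y)\,e^\top M^{-1}e$. Since $|e^\top\nu|\le m$ and $h$ is bounded,
\begin{equation}\label{eq:close}
|\dot y-\zeta|+|\nu-\hat\nu|+|L_z(\nu)-\nu|\le Cm.
\end{equation}
With $K_\theta:=\nabla^2U+yI_n$ and $\sigma:=\sigma_1+\sigma_2$, define the matrix $\mathcal A=\mathcal A(q,y,e)$ by
\[
\mathcal AX:=\col\big(-X_2-y\sigma\hat\nu-2\zeta e,\ K_\theta\hat\nu+\zeta e\big).
\]
Equations \eqref{eq:norm}, \eqref{eq:rem} and \eqref{eq:close} give
\begin{equation}\label{eq:inv}
|\dot X-\mathcal AX|\le C\varpi(C\eps)|X|+Cm.
\end{equation}

The matrix $\mathcal A$ is Hurwitz. Indeed, let $\mathcal AX=\lambda X$ with $X\in\mathbb C^{2n}\setminus\{0\}$. Substituting $X_1=M\hat\nu+\zeta e$ and eliminating $X_2$, we obtain
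\[
(\lambda^2M+\lambda y\sigma I_n+K_\theta)\hat\nu+(\lambda+1)^2\zeta e=0.
\]
If $\hat\nu\ne0$, multiply by its conjugate transpose. The last term vanishes, leaving a quadratic in $\lambda$ with positive coefficients, so $\operatorname{Re}\lambda<0$. If $\hat\nu=0$, then $\zeta\ne0$, because otherwise $X_1=0$ and the first block row gives $X_2=0$. In this case $\lambda=-1$.

Now $\mathcal A$ is a Lipschitz function of $(q,y,e)$ on a compact set, so these matrices are uniformly exponentially stable. Also $|\dot q|+|\dot y|+|\dot e|\le C\eps$. For small $\eps$, Lemma~\ref{lem:freeze} applied to \eqref{eq:inv} gives $\int_0^t|X|\le C\int_0^tm$. By \eqref{eq:close}, $|\dot y|\le C(|X|+m)$, and \eqref{eq:lower} follows.

\emph{Step 2: The loaded joints must slip.} By \eqref{eq:lower} and the Cauchy--Schwarz inequality,
\[
cS(t)^2\le\Big(\int_0^t\sum_i|\nu_i|\Big)\Big(\int_0^t\sum_ie_i^2|\nu_i|\Big).
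\]
The first factor is at most $CS(t)$ by \eqref{eq:upper}. Therefore
\begin{equation}\label{eq:slip}
\int_0^t\sum_ie_i^2|\nu_i|\ge cS(t).
\end{equation}

\emph{Step 3: Slip lowers the stored energy.} Let $\bar x$ be the minimizer in the definition of $\cale(w)$, and $\bar z:=\bar x-w$. By the implicit function theorem $\bar x$ is $C^1$ in $w$, and $\nabla\cale(w)=-\phi_0\bar z$. The function being minimized is strongly convex, and its gradient at $x=q$ is $hX_2+(\phi_0-y)z=O(\eps h)$. Hence $|z-\bar z|=|q-\bar x|\le C\eps h$. Since
\[
\tfrac12\phi_0|\bar z|^2\le E\le U(q)+\tfrac12\phi_0h^2,
\]
we have $E\asymp h^2$. Using \eqref{eq:w},
\[
\frac d{dt}E^{-1/2}=\frac{\phi_0h^3}{2E^{3/2}}\Big(\sum_i\frac{e_i^2|\nu_i|}{\rho_i(v_i)}+O(\eps|\nu|)\Big).
\]
This lies between $c\sum_ie_i^2|\nu_i|-C\eps|\nu|$ and $C|\nu|$. By \eqref{eq:upper} and \eqref{eq:slip}, its integral lies between $(c-C\eps)S(t)$ and $CS(t)$. The constants do not depend on $\eps$, so fixing $\eps=\eps_0$ small proves the first part of \eqref{eq:law}. The second follows from $E\asymp|q|^2$. Finally, if $S(\infty)<\infty$, then $v$ is integrable by \eqref{eq:upper}. Thus $q$ converges, and its limit is nonzero by \eqref{eq:law}.
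\end{proof}

\begin{remark}
Proposition~\ref{prop:ripple} applies to the uniform robot \eqref{eq:unif} with constant $\alpha_2$, for locked states with $|q_{0,\Sigma}|<\pi/2$ and
\[
U(q_0)+\tfrac12\phi_0|z_0|^2\le\bar E<\alpha_1+\frac{\pi^2\alpha_2}{8n},
\]
where $\eps_0$ now also depends on $\bar E$. Indeed, for the convex extension, $U(q)\le U(\bar x)+C\eps_0\le\bar E+C\eps_0$ at all times. On $|q_\Sigma|=\pi/2$ we have $U\ge\alpha_1+\pi^2\alpha_2/(8n)$, so this set is never reached.
\end{remark}

\begin{remark}
Let $0<\eps\le\eps_0$. The criterion has the following consequences.
\begin{itemize}
\item[(i)] There is no safe amplitude. If an admissible ripple is periodic and not almost everywhere constant, then $(y,\dot y)$ approaches a nonconstant periodic solution exponentially. Hence $S(t)/t$ has a positive limit, and $|q(t)|$ decays with exact order $1/t$. For $\phi=\phi_0+\eps\sin\omega t$ the limit is $2\eps\omega/[\pi(1+\omega^2)]$.
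\item[(ii)] The fading ripple $\phi=\phi_0+\eps(1+t)^{-b}\sin t$, $b>0$, erases the shape if and only if $b\le1$. Here $\dot y=\frac\eps2(1+t)^{-b}\sin t$ up to an integrable remainder.
\item[(iii)] The filter cannot be omitted. For $\phi=\phi_0+\eps\sin(t^b)$, $b>1$, integration by parts gives $\dot y=-\frac\eps bt^{1-b}\cos(t^b)+o(t^{1-b})$. This ripple never fades and has infinite total variation, yet it erases the shape if and only if $b\le2$.
\end{itemize}
\end{remark}

\section{Slow Stiffness Cycling}\label{sec:4}
Ripple around a level dissipates the energy $\cale$ of that level. Different levels have different energies, so Section~\ref{sec:3} does not determine the effect of large variations.

\subsection{Preliminaries}
A \emph{cycle} is a nonconstant $1$-periodic $C^1$ function $\psi:\rea\to\cali$. In this section
\[
\phi(t)=\psi(s),\qquad s:=\eps t,\qquad\phi_0=\psi(0),
\]
so that $s$ counts the cycles. Lemma~\ref{lem:track} applies with $\eps\max|\psi'|$ in place of $\eps$. Thus $\xi:=\nu/\eps$ is bounded, and
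\begin{equation}\label{eq:ws}
\frac{dw_i}{ds}=\frac{h|\xi_i|z_i}{\rho_i(v_i)},\qquad\Big|\frac{dw}{ds}\Big|\le C|w|^2.
\end{equation}
The next lemma identifies $\xi$, uniformly over an infinite horizon.

\begin{lemma}\label{lem:qs}
Let Assumptions~\ref{as:1}--\ref{as:2} hold and fix a cycle. For every $\eta>0$ there is $\eps_0\in(0,\eta]$ such that, for $\eps\le\eps_0$, all solutions from locked states satisfy
\[
|a_\theta(\xi)+\psi'(s)g|\le\eta\qquad\text{for all }s\ge\eta.
\]
\end{lemma}
\begin{proof}
Otherwise there are $\eps_j\to0$, corresponding solutions, and times $t_j\ge\eta/\eps_j$ at which the inequality fails. Pass to a subsequence along which $\theta$, $e$ and $q/h$ at time $t_j$ converge, and $\psi'(\eps_jt_j)\to\kappa$.

On bounded intervals of $t-t_j$, the quantities $\theta,e,q/h$ vary by $O(\eps_j)$, so they and $g$ converge uniformly to constants. On the same intervals, \eqref{eq:conv} gives $\dot y/\eps_j\to\kappa$ and $(\phi-y)/\eps_j\to2\kappa$. Hence $r_0/\eps_j$ converges to a constant, while $r_1/\eps_j$ and $r_2/\eps_j$ tend to zero.

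By \eqref{eq:norm} and \eqref{eq:track}, the functions $X(t_j+\cdot)/\eps_j$ are uniformly bounded and uniformly Lipschitz. A subsequence converges locally uniformly to a bounded solution of \eqref{eq:frozen} on all of $\rea$, with $\beta_0=-\kappa e$ and $\beta_2=\kappa g$. By Lemma~\ref{lem:frozen}, such a solution is the equilibrium. Therefore $a_\theta(\xi)+\psi'g\to0$ at the times $t_j$, a contradiction.
\end{proof}

\subsection{The Uniform Robot Straightens}
For the potential \eqref{eq:unif}, one norm serves as a Lyapunov function at all levels:
\[
N(w):=\max\Big\{\sum_iw_i^+,\ \sum_iw_i^-\Big\}.
\]
If all joints of a locked shape bend the same way, $N(q_0-z_0)$ is its total bending angle up to a correction of order $|\nabla U(q_0,\phi_0)|/\phi_0$.

\begin{proposition}\label{prop:uniform}
Consider the uniform robot \eqref{eq:unif} under Assumption~\ref{as:1}, with $\alpha_2\in C^1(\cali)$ positive. Let $\psi$ be a cycle whose range contains at least one level $k$ with
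\begin{equation}\label{eq:cond}
-1<\alpha_2'(k)<\alpha_2(k)/k.
\end{equation}
For every $\bar N<\pi/2$ there is $\eps_0>0$ with the following property. For $\eps\le\eps_0$ and every locked state with $|q_{0,\Sigma}|\le\pi/2$ and $N(q_0-z_0)\le\bar N$,
\begin{equation}\label{eq:cyc}
|q(t)|\asymp\frac{|q_0|}{1+|q_0|\,\eps t}\qquad\text{for all }t\ge0.
\end{equation}
\end{proposition}

\begin{proof}
We work with the convex extension. Write $\alpha:=\alpha_2(y)$, $\alpha':=\alpha_2'(y)$, $\tau:=\alpha_1\Phi'(q_\Sigma)$ and $\gamma:=\alpha_1\Phi''(q_\Sigma)\in[0,\alpha_1]$. By \eqref{eq:track}, $\alpha q_j+\tau+yz_j=O(\eps h)$ for each $j$. Since $q=w+z$,
\begin{equation}\label{eq:bal}
z_j=-\frac{\alpha w_j+\tau}{\alpha+y}+O(\eps h),\qquad q_j=\frac{yw_j-\tau}{\alpha+y}+O(\eps h),
\end{equation}
and summing the second relation gives
\begin{equation}\label{eq:sum}
(\alpha+y)q_\Sigma+n\tau=yw_\Sigma+O(\eps h).
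\end{equation}

First, we bound $dN/ds$ at times when $w_\Sigma\ge0$. The case $w_\Sigma\le0$ is identical with all signs reversed. Since $\tau q_\Sigma\ge0$, \eqref{eq:sum} implies $\tau\ge-C\eps h$. We may therefore replace $\tau$ by $\tau^+$ in \eqref{eq:bal}, and $z_j\le-cw_j+C\eps h$ whenever $w_j>0$. At almost all such times, $dN/ds=\sum_{w_j>0}dw_j/ds$. Let $i$ be an index at which $w_i$ is largest. Then $w_i\ge N/n$ and $N\asymp h$, so \eqref{eq:ws} yields
\begin{equation}\label{eq:N}
c|\xi_i|-C\eps\le\frac d{ds}\frac1N\le C.
\end{equation}

Next, we show that joint $i$ moves during a fixed part of each cycle. Condition \eqref{eq:cond} holds on an interval of levels that $\psi$ traverses. Hence there is a compact interval $J\subset(0,1)$ of positive length on which $\psi'\ne0$ and $k=\psi(s)$ satisfies \eqref{eq:cond}. Let $s\in J+\{0,1,2,\dots\}$. Since $y=\psi+O(\eps)$, we have $\alpha-\alpha'y\ge c$ and $1+\alpha'\ge c$ for small $\eps$. By \eqref{eq:bal},
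\[
g_j=-f_j+O(\eps),\qquad f_j:=\frac{(\alpha-\alpha'y)w_j+(1+\alpha')\tau^+}{(\alpha+y)h}.
\]
Thus $f_i\ge f_j$ for all $j$, and $f_i\ge c$. For $\eta<\min J$, Lemma~\ref{lem:qs} gives
\[
\kappa_j\xi_j+\gamma\xi_\Sigma=\psi'f_j+O(\eta),\qquad\kappa_j:=\alpha+y\Big(1-\frac{z_j}{\mu_j}\sign\xi_j\Big)\in[\alpha,\alpha+2y].
\]
Dividing by $\kappa_j$ and summing determines $\xi_\Sigma$. Substituting it back,
\[
\kappa_i\xi_i=\psi'\,\frac{f_i+\gamma\sum_j(f_i-f_j)/\kappa_j}{1+\gamma\sum_j1/\kappa_j}+O(\eta).
\]
Hence $|\xi_i|\ge c$ at these times, once $\eta$ is small.

Integrating \eqref{eq:N}, we obtain for small $\eps$
\[
c\lfloor s\rfloor-C\eps\le\frac1{N(w)}-\frac1{N(q_0-z_0)}\le Cs.
\]
Since $1/N(q_0-z_0)\ge2/\pi$ and $N\asymp|q|$, this proves \eqref{eq:cyc}. It also gives $N\le\bar N+C\eps$. By \eqref{eq:sum}, $|q_\Sigma|\le|w_\Sigma|+C\eps\le\bar N+C\eps<\pi/2$ for small $\eps$. The solution is therefore a solution for the original potential \eqref{eq:unif}.
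\end{proof}

\begin{remark}
Condition \eqref{eq:cond} always holds if $\alpha_2$ is constant. For the fits reported in \cite{FYL}, namely $\alpha_2=-0.0015\up^2+0.0890\up+1.7056$ and $k=110.98+29.11\sqrt{\up}$, one finds $k\alpha_2'(k)/\alpha_2(k)\approx0.41$ at $25$~kPa. So it holds for every cycle in the fitted range that passes through this pressure.
\end{remark}

\subsection{Pumping a Shape with the Vacuum Alone}
It is well known that switching between stable systems can cause instability \cite{LIB}. Here the systems cannot be chosen freely: they share one potential and one friction law, and differ only in a scalar. Instability is still possible, and for quadratic potentials it first occurs with three joints.

\begin{proposition}\label{prop:pump}
Let Assumption~\ref{as:1} hold and $U=\frac12q^\top Kq$ with a constant matrix $K\succ0$.
\begin{itemize}
\item[\bf(a)] If $n\le2$, then for every cycle there are $r,\eps_0>0$ such that \eqref{eq:cyc} holds for all $\eps\le\eps_0$ and all locked states with $|q_0|\le r$.
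\item[\bf(b)] For $n=3$ there are $K\succ0$, an interval $\cali$ and a cycle $\psi$ with the following property. Let $\mu_1=\mu_2=1$, let $\mu_3$ be sufficiently large, and let the remaining data in Assumption~\ref{as:1} be arbitrary. Then there are $r,\eps_0>0$ and a cone $\calc\subset\rea^3$ with nonempty interior such that, for \emph{every} $\eps\in(0,\eps_0]$, every solution from a locked state with $q_0-z_0\in\calc$ satisfies $|q(t)|\ge r$ at some time.
\end{itemize}
\end{proposition}

Every small $w\neq0$ is the slip of a locked state, with $q_0=\phi_0(K+\phi_0I_n)^{-1}w$. Thus in (b) the straight configuration is unstable, however slowly the cycle is run.

\begin{proof}
\emph{The cycle map.} Assumption~\ref{as:2} holds with $\alpha_2$ equal to the least eigenvalue of $K$. Define
\[
A(k):=(K+kI_n)^{-1}K,\qquad B(k):=(K+kI_n)^{-2}K=-A'(k),
\]
\[
Q^k_i(w):=-\frac1{\mu_i}\big|(B(k)w)_i\big|\,(A(k)w)_i,\qquad Q(w):=\int_0^1|\psi'(s)|\,Q^{\psi(s)}(w)\,ds.
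\]
These vector fields are locally Lipschitz and positively homogeneous of degree two. By \eqref{eq:track}, $z=-A(\psi)w+O(\eps h)$. Moreover $a_\theta(\xi)=(K+yI_n)\xi+O(h)$ and $g=e$. Lemma~\ref{lem:qs} therefore gives, for $s\ge\eta$,
\[
h\xi=\psi'B(\psi)w+O\big((\eta+h)h\big).
\]
Insert both relations into \eqref{eq:ws}, noting that $\rho_i(v_i)=\mu_i+O(\eta)$ for small $\eps$. The bound in \eqref{eq:ws} covers the interval $0\le s\le\eta$, and shows that $w$ changes by $O(|w|^2)$ during a cycle. Hence the slip $w^j$ after $j$ cycles satisfies
\begin{equation}\label{eq:map}
w^{j+1}=w^j+Q(w^j)+\Delta_j,\qquad|\Delta_j|\le C(\eta+|w^j|)\,|w^j|^2,
\end{equation}
where $\eta$ can be made arbitrarily small by reducing $\eps_0$.

\emph{Proof of (a).} Let $V(w):=\max_i\sqrt{K_{ii}}\,|w_i|$, and let $i$ attain the maximum for some $w\ne0$. We have $w_i(A(k)w)_i>0$ for all $k>0$. This is clear for $n=1$. For $n=2$ it follows from $|K_{12}|<\sqrt{K_{11}K_{22}}$ and
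\[
A(k)=\frac{kK+(\det K)I_2}{\det(K+kI_2)}.
\]
The rational function $k\mapsto(A(k)w)_i$ equals $w_i\neq0$ at $0$ and vanishes at infinity. Its derivative $-(B(k)w)_i$ thus has finitely many zeros, and so $w_iQ_i(w)<0$.

By compactness and homogeneity, there is $\delta>0$ such that $\sign(w_i)Q_i(w)\le-cV^2$ whenever $\sqrt{K_{ii}}|w_i|\ge(1-\delta)V$. For small $\eta$ and $|w^j|$, \eqref{eq:map} then gives
\[
cV(w^j)^2\le V(w^j)-V(w^{j+1})\le CV(w^j)^2.
\]
Hence $1/V$ increases by an amount between two positive constants in each cycle. Together with \eqref{eq:size} and \eqref{eq:ws}, this proves \eqref{eq:cyc}.

\emph{Proof of (b).} Take the orthonormal basis
\[
b_1=\tfrac17\col(3,6,2),\qquad b_2=\tfrac17\col(6,-2,-3),\qquad b_3=\tfrac17\col(-2,3,-6),
\]
and, for a large integer $R$, set
\[
K:=b_1b_1^\top+R^3b_2b_2^\top+R^6b_3b_3^\top,\qquad k_1:=R,\qquad k_2:=R^4.
\]
As $R\to\infty$,
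\[
A(k_1)\to I_3-b_1b_1^\top,\quad R^2B(k_1)\to b_1b_1^\top,\quad A(k_2)\to b_3b_3^\top,\quad R^5B(k_2)\to b_2b_2^\top.
\]
Introduce the linear forms
\[
\ell_0:=w_1+2w_2,\qquad\ell_1:=3w_2-2w_1,\qquad\ell_2:=4w_1-5w_2,
\]
and the planar sector $\calc_0:=\{\ell_1\ge0,\ \ell_2\ge0,\ w_3=0\}$. Its edges are spanned by $(3,2,0)$ and $(5,4,0)$. On $\calc_0$, the first two components of $R^2Q^{k_1}+45R^5Q^{k_2}$ converge, uniformly on bounded sets, to $18F/7^4$, where
\[
F(w):=(w_1+2w_2)\begin{bmatrix}9w_2-20w_1\\18w_1-13w_2\end{bmatrix}+30(3w_1-w_2)(3w_2-2w_1)\begin{bmatrix}2\\-1\end{bmatrix}.
\]
Direct evaluation gives
\[
\ell_0(F)=(w_1+2w_2)(16w_1-17w_2),\qquad F(3,2,0)=\begin{bmatrix}-294\\196\end{bmatrix},\qquad F(5,4,0)=\begin{bmatrix}488\\-166\end{bmatrix}.
\]
Therefore, on $\calc_0\setminus\{0\}$,
\begin{equation}\label{eq:cone}
\ell_0(F(w))>0,\qquad\qquad\ell_i(F(w))>0\ \text{ whenever }\ell_i(w)=0\quad(i=1,2).
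\end{equation}
By homogeneity these are strict inequalities on compact sets, so they persist under small perturbations. We make four choices in order.
\begin{itemize}
\item[1)] Fix $R$ so that \eqref{eq:cone} holds for $R^2Q^{k_1}+45R^5Q^{k_2}$ in place of $F$.
\item[2)] Let $\psi$ make, in each period, $n_1$ round trips across $[k_1,k_1+\delta_1]$, $45R^3n_1$ round trips across $[k_2,k_2+\delta_1]$, and one round trip between $k_1$ and $k_2$. Then $R^2Q/(2n_1\delta_1)$ tends to the field in 1), uniformly on the unit sphere, as $n_1\to\infty$ and then $\delta_1\to0$. Fix $\delta_1$ and $n_1$ so that \eqref{eq:cone} holds for $Q$, and let $\cali$ be the range of $\psi$.
\item[3)] Put $\ell_3:=\delta\ell_0+w_3$, $\ell_4:=\delta\ell_0-w_3$ and $\calc:=\{\ell_1,\dots,\ell_4\ge0\}$. Fix $\delta>0$ so small that \eqref{eq:cone} holds for $Q$ on $\calc\setminus\{0\}$.
\item[4)] So far only $Q_1$ and $Q_2$ were involved, and they do not depend on $\mu_3$. Since $Q_3$ is proportional to $1/\mu_3$, for all large $\mu_3$ we have $\ell_3(Q)>0$ and $\ell_4(Q)>0$ on $\calc\setminus\{0\}$.
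\end{itemize}

By compactness there is $\kappa>0$ such that, for $w\in\calc$, we have $\ell_0(Q(w))\ge\kappa|w|^2$ and, for each $i=1,\dots,4$,
\[
\ell_i(w)\ge\kappa|w|\qquad\text{or}\qquad\ell_i(Q(w))\ge\kappa|w|^2.
\]
Choose $\eta$ and $\bar r>0$ small, and suppose that $w^j\in\calc$ and $|w^j|\le\bar r$. In both cases \eqref{eq:map} gives $\ell_i(w^{j+1})\ge0$. Hence $w^{j+1}\in\calc$, and
\[
\ell_0(w^{j+1})\ge\ell_0(w^j)+\tfrac\kappa2|w^j|^2.
\]
Since $\ell_0\asymp|w|$ on $\calc$ and $w^0\ne0$, we must have $|w^j|>\bar r$ for some $j$. By \eqref{eq:size}, $|q|\ge r:=c\bar r$ at that time. Neither $c$ nor $\bar r$ depends on $\eps\le\eps_0$ or on the initial state.
\end{proof}

\begin{remark}
The two terms of $F$ show the mechanism. Ripple at the low level increases $\ell_0$, but it also turns the slip toward directions in which $\ell_0$ would decrease. Ripple at the high level turns the slip back and, to leading order, leaves $\ell_0$ unchanged. The vacuum source supplies the energy.
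\end{remark}

\begin{remark}
Instability does not require unequal friction laws. In (b), take $M=I_3$, $\rho_1=\rho_2=\rho$ and $\rho_3(x)=\sqrt{n_0}\,\rho(x/\sqrt{n_0})$, with $\rho(0)=1$ and $n_0$ a large integer. Let $P:\rea^3\to\rea^{n_0+2}$ be the isometry that replaces the third coordinate $x_3$ by $n_0$ copies of $x_3/\sqrt{n_0}$. It maps solutions to solutions of the system with unit inertia, stiffness $PKP^\top+I_{n_0+2}-PP^\top$, and the same law $\rho$ at all joints.
\end{remark}

\subsection{Discussions}
1) \emph{A test of the model.} These results concern the model \eqref{eq:model}, and we report no experiments. They rest on the fact that, by \eqref{eq:w}, a loaded bristle slips whenever its joint moves. Dupont \emph{et al.} \cite{DUP} regard the resulting drift as nonphysical, and their elastoplastic model has no slip below a breakaway deflection. Proposition~\ref{prop:uniform} suggests a way to decide which description suits a jamming sheath: lock a shape, release the tendons, and cycle the vacuum slowly. The LuGre model predicts that $1/|q|$ grows linearly in the number of cycles, up to constant factors, and never levels off.

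2) \emph{Limits of the results.} The thresholds $\eps_0$ and the constants are not computed numerically. We do not treat variations that are both large and fast, or fast ripple with a pressure-dependent $\alpha_2$. The example in Proposition~\ref{prop:pump}(b) has widely separated stiffnesses and is not a model of existing hardware. It shows that Proposition~\ref{prop:uniform} depends on the structure of \eqref{eq:unif}, and that the small amplitude in Proposition~\ref{prop:ripple} cannot be replaced by a small rate.

\section{Concluding Remarks}\label{sec:5}
In the LuGre model of LJ-based continuum robots, varying the vacuum changes the shape that it holds. For a strongly convex, pressure-independent potential, a small ripple erases that shape exactly when its filtered total variation is infinite, and the same quantity gives the rate. Under the conditions of Proposition~\ref{prop:uniform}, slow cycles straighten the uniform robot, while other convex potentials can be pumped away from the straight configuration. It remains open whether pumping can occur for a tapered robot, with the gravity term \eqref{eq:unif} and unequal elastic coefficients at its joints.

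\end{document}
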